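# A Sharp Threshold for Polynomial Mixing of Gibbs Algorithms for Regression With a Global-Local Shrinkage Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much collinearity Gibbs samplers for shrinkage regression can tolerate when the data follow the model. Consider the horseshoe prior with known noise variance and global scale $\tau=p^{-\gamma}$, $0<\gamma<1$, and standardized designs whose Gram matrix has its spectrum in $[(\log p)^{-9},p^{\delta}]$. First, we prove that Hamura's improved sampler and the usual blocked sampler forget a typical starting point in polynomial time on all such designs if and only if $\delta<\gamma/2$. The upper bound extends to general normal scale mixture priors and to $p>n$, and requires neither near-orthogonality nor a minimum signal strength. Second, we construct a polynomial-time burn-in that starts from the prior. Finally, we obtain a polynomial-time sampler for the posterior in which the global scale and the noise variance are unknown.

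## 1 Introduction

The horseshoe prior of Carvalho et al. (2010) and its relatives are usually fitted by Gibbs sampling, and the theory of these samplers has concentrated on geometric ergodicity. Johndrow et al. (2020) and Biswas et al. (2022) established this property with a truncated shrinkage parameter. Bhattacharya et al. (2022) replaced the truncation by a negative moment condition. Hamura (2025) weakened that condition, and then removed it for $p\le n$ by a reparameterization and a Gaussian latent vector $\theta$. He also proposed an improved sampler, which moves between $\theta$ and the local scales with the coefficients integrated out. He gave no convergence theorem for it and left quantitative rates open.

Geometric ergodicity does not exclude a running time exponential in the number $p$ of covariates. Polynomial guarantees are available for related models. Lee and Zhang (2024) treated the Bayesian lasso, whose prior is log-concave. Yang et al. (2016) treated variable selection under conditions that make the posterior concentrate on one model. Montanari and Wu (2024) used a latent vector equivalent to $\theta$ and required its marginal posterior to be log-concave. They verified this for isotropic random designs with $n/p$ large, and left unknown hyperparameters for future work. Kumar et al. (2025, 2026) sampled spike-and-slab posteriors with $n\ll p$, for data generated by the model and Gaussian or restricted-isometry designs. None of these results covers the horseshoe with a general, substantially correlated design.

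Our first contribution is to find the boundary of polynomial mixing. For the horseshoe it lies at $\tau\|X^\top X\|^2\approx1$. Below the boundary, the samplers mix polynomially whatever the pattern of correlations. When this quantity is $p^{-\alpha}$ with $\alpha$ small, the mixing time for the worst design is $p^{\Theta(1/\alpha)}$, so no polynomial bound holds at the boundary.

Our second contribution is an algorithm that needs no good starting point and allows priors on the global scale and the noise variance. To our knowledge, it gives the first polynomial-time guarantee for fully Bayesian horseshoe regression with a correlated design.

The upper bound is proved by exchanging coordinates between two independent posterior draws. This device goes back to Lebowitz (1974) and Percus (1975), and Paliy and Sohn (2026) and Galanis and Štefankovič (2026) recently used it for sampling spin systems. Here it removes both the prior and the data and leaves a zero-field Ising model. The main work is to show that this model splits into bounded, weakly interacting blocks, although the draws are dense, heavy-tailed and marginally dependent.

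Section 2 states the threshold for fixed hyperparameters. Section 3 treats initialization and unknown hyperparameters, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 The Case of Fixed Hyperparameters

### 2.1 The model and an algorithm

Let $X$ be a fixed $n\times p$ matrix, scaled so that its longest column has norm $1$, and let $A=X^\top X$. The model is
$$
y\sim\mathrm N_n(X\beta,\sigma^2I),\qquad \beta_k\sim\mathrm N(0,\sigma^2\tau^2\lambda_k^2),\qquad \lambda_k\sim\pi_\lambda,\qquad k=1,\dots,p,
$$
independently over $k$. Here $\pi_\lambda$ is any distribution on $[0,\infty)$. The half-Cauchy distribution gives the horseshoe, and an atom at zero gives a spike-and-slab prior. In this section $\tau$ is fixed and $\sigma=1$. We put $v_k=\tau^2\lambda_k^2$ and denote its prior by $G$.

Fix $0\le d<1/\|A\|$, where $\|\cdot\|$ is the operator norm. The latent vector of Hamura (2025) can be defined by
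$$
\theta\mid\beta,v\sim\mathrm N_p(\beta,dI),\qquad y\mid\theta,\beta,v\sim\mathrm N_n(X\theta,I-dXX^\top). \tag{2.1}
$$
This leaves the law of $(v,\beta,y)$ unchanged and does not require $A$ to be invertible.

**Algorithm 2.1.** One scan consists of the following draws.

- With $\Lambda=\operatorname{diag}(v_k^{1/2})$ and $\Sigma=\Lambda(I+\Lambda A\Lambda)^{-1}\Lambda$, draw $\beta\sim\mathrm N_p(\Sigma X^\top y,\Sigma)$, and then
$$\theta\sim\mathrm N_p\big(\beta+dX^\top(y-X\beta),\,d(I-dA)\big).$$
- Independently for each $k$, draw $v_k$ from the distribution proportional to $\mathrm N(\theta_k\mid0,v_k+d)\,G(dv_k)$.

This is the two-block Gibbs sampler for $(v,\theta)$. For $d>0$ it is Algorithm 3.3 of Hamura (2025) with $\sigma$ and $\tau$ held fixed. His Proposition 3.2 performs the last step for the horseshoe at bounded expected cost per coordinate. For spike-and-slab priors the algorithm corresponds to the augmentation of Ghosh and Clyde (2011). For $d=0$ it is the usual blocked sampler, which alternates between $\beta$ and the local scales.

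### 2.2 Polynomial mixing

Let $\mu_y$ be the posterior of $v$ and let $P_y$ be the transition kernel of $v$. Define
$$
\operatorname{dist}(T)=E\int\|P_y^T(v,\cdot)-\mu_y\|_{\rm TV}\,\mu_y(dv),
$$
where $y$ is generated by the model. If $\operatorname{dist}(T)$ is small, then for most data sets and most starting points the chain is close to the posterior after $T$ scans.

Write $L=\log p$ and
$$
\rho=\max\{1/p,\ E\min(1,v_1)\}.
$$
Thus $p\rho$ is an effective prior number of signals. For the horseshoe, direct integration gives $E\min(1,v_1)\le4\tau/\pi$.

Given $\phi\in(0,1]$, which may depend on $p$, put
$$
\eta=\phi^2/L^5,\qquad D=\max_j\#\{k\ne j:|A_{jk}|>\eta\}.
$$
For constants $\alpha,a\in(0,1]$, we use the following conditions.

- **(C1)** Every principal submatrix of $A$ of order at most $L$ has smallest eigenvalue at least $\phi$.
- **(C2)** $\rho\|A\|\le\eta^2$ and $\rho D^2\le\eta^2p^{-\alpha}$.
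- **(C3)** $Ev_1^a\le p$ and $E(v_1+d)^{-a}\le p$.

The second half of (C3) holds for every prior if $d\ge p^{-1/a}$.

**Theorem 2.1.** *There is an absolute constant $c_*$ with the following property. Let $K$ be a positive integer and assume (C1)–(C3). If $p\ge p_0(\alpha,a,K)$, then*
$$
\operatorname{dist}(T)\le p^{-K}\qquad\text{for all }T\ge p^{c_*K^2/(a\alpha)}.
$$

Since $\sum_kA_{jk}^2\le\|A\|A_{jj}\le\|A\|$, we always have
$$
D\le\|A\|/\eta^2. \tag{2.2}
$$
Hence (C1) and (C2) hold for every design of bounded condition number as soon as $\rho\le p^{-\gamma}$ for some $\gamma>0$.

The conditions also allow $p\gg n$. Suppose that $\rho\le p^{-\gamma}$, that $n\ge p\rho L^{12}$, and that the rows are independent centered normal vectors whose covariance has bounded condition number. After scaling, standard Gaussian bounds give entrywise sampling errors $O(\sqrt{L/n})$ in $A$ and $\|A\|=O(1+p/n)$, with probability tending to one. Then (C1) and (C2) hold with $\phi$ constant and $D=O(L^{10})$.

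The next result shows that the square on $D$ and the order $1/\alpha$ of the exponent cannot be improved.

**Theorem 2.2.** *Consider the horseshoe with $\tau=p^{-\gamma}$, where $0<\gamma<1$. For every sufficiently small $\alpha>0$, there is a sequence of designs with unit columns such that:*

*(i) for large $p$, conditions (C1)–(C3) hold and the spectrum of $A$ lies in $[L^{-9},2p^{\gamma/2-\alpha}]$;*

*(ii) for any choice of $d$, we have $\operatorname{dist}(T)\to1$ as $p\to\infty$ if $T\le p^{\gamma(1-\gamma)/(20\alpha)}$.*

**Corollary 2.1.** *Consider the horseshoe with $\tau=p^{-\gamma}$, where $0<\gamma<1$, and any choice of $d$. For $\delta>0$, let $\mathcal X_\delta$ be the class of designs with unit columns for which the spectrum of $A$ lies in $[L^{-9},p^\delta]$.*

*(i) If $\delta<\gamma/2$, then $\sup_{\mathcal X_\delta}\operatorname{dist}(p^c)\to0$ for some positive integer $c$.*

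*(ii) If $\delta\ge\gamma/2$, then $\sup_{\mathcal X_\delta}\operatorname{dist}(p^c)\to1$ for every positive integer $c$.*

The threshold has a simple interpretation. Two explanations of the data can differ along a path of correlated covariates that belong alternately to one explanation and to the other. There are about $D^2$ ways to extend such a path by two covariates, and only one of the two has to be a true signal. The paths therefore branch at rate about $\rho D^2$, and long ones can trap the sampler.

## 3 The General Case

### 3.1 The algorithms

We first remove the need for a typical starting point, still with $\sigma=1$ and $\tau$ fixed. We do so by adding noise to the data and gradually withdrawing it, as Xun et al. (2025) did for Langevin dynamics. See also Huang et al. (2025) for annealing under weak Poincaré inequalities.

Let $(Y_t)_{0\le t\le1}$ be a Brownian bridge in $\mathbb R^n$ from $0$ to $y$. Under the model, $Y_t-tX\beta$ is a standard Brownian motion independent of $(v,\beta)$. Put $J=p^2$, $t_0=0$ and $t_j=\{1+1/(16p)\}^{j-J}$ for $1\le j\le J$. The posterior $\mu_j$ of $(v,\beta)$ given $Y_{t_j}$ is proportional to the prior times
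$$
\mathcal L_j(\beta)=\exp\{Y_{t_j}^\top X\beta-t_j\|X\beta\|^2/2\}.
$$
For $j\ge1$, this is the model of Section 2 with data $Y_{t_j}/\sqrt{t_j}$, coefficients $\sqrt{t_j}\beta$ and variances $t_jv$. Let $Q_j$ perform $T$ scans of Algorithm 2.1 for that model and then draw $\beta$ given $v$.

**Algorithm 3.1.** Generate the bridge, draw $(v,\beta)$ from the prior, and apply $Q_1,\dots,Q_J$ in turn.

Next, let $\omega=(\sigma,\tau)$ have a prior $\Pi$, and let $p_\omega(y)$ be the marginal likelihood. For a bound $\bar\tau$, put
$$
\Omega=\{\omega:\ \tau\le\bar\tau,\ |\log\sigma^2|\le p,\ |\log\tau^2|\le p\},
$$
and suppose that $\Pi(\Omega)>0$.

**Algorithm 3.2.** Draw $\omega_1,\dots,\omega_{N_2}$ independently from $\Pi(\cdot\mid\Omega)$.

- For each $\omega_i=(\sigma,\tau)$, generate a bridge to $y/\sigma$ and draw $N_1$ particles from the prior with noise variance $1$ and global scale $\tau$.
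- For $j=1,\dots,J$, weight these particles by $\mathcal L_j/\mathcal L_{j-1}$, record the mean weight, resample multinomially, and move each particle by $Q_j$. Let $\hat p_i$ be $\mathrm N_n(y\mid0,\sigma^2I)$ times the product of the recorded means.
- Select $i$ with probability proportional to $\hat p_i$. Run Algorithm 3.1 afresh at $\omega_i$ with data $y/\sigma$, and multiply the resulting $\beta$ by $\sigma$.

### 3.2 Polynomial-time sampling

Let $\nu_y$ denote the law of the output given $y$.

**Theorem 3.1.** *There is an absolute constant $c_{**}$ with the following property. Let $K$ be a positive integer, $d\ge p^{-1/a}$, $T\ge p^{c_{**}K^2/(a\alpha)}$ and $p\ge p_0(\alpha,a,K)$.*

*(i) Under (C1)–(C3), Algorithm 3.1 satisfies*
$$E\|\nu_y-p(v,\beta\mid y)\|_{\rm TV}\le p^{-K}.$$

*(ii) If (C1)–(C3) hold at $\tau=\bar\tau$, then Algorithm 3.2 with $N_1=p^{2K+6}$ and $N_2=n^2p^{2K+4}$ satisfies*
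$$E\|\nu_y-p(\sigma,\tau,v,\beta\mid y)\|_{\rm TV}\le p^{-K}+2\Pi(\Omega^c),$$
*where $y$ is generated by the full hierarchical model.*

Both algorithms use polynomially many scans. Take a fixed inverse gamma prior on $\sigma^2$ and a half-Cauchy prior on $\tau$ truncated at $\bar\tau=p^{-\gamma}$. Then $\Pi(\Omega^c)$ is exponentially small, and part (ii) applies to the horseshoe on every design in Corollary 2.1(i).

## 4 Discussion

For the horseshoe, polynomial mixing over a spectral class of designs is decided by the quantity $\tau\|X^\top X\|^2$. Below the threshold, the full hierarchical posterior can also be sampled in polynomial time.

The results have several limits. They average over data generated by the model, as do those of Kumar et al. (2025), and they do not cover a worst-case starting point. Unknown $\sigma$ and $\tau$ are handled by reweighting, so the mixing time of their Gibbs updates remains open. The exponents identify the polynomial regime but are too large to prescribe run lengths. Finally, Theorem 2.2 concerns Algorithm 2.1 and is not a hardness result for all algorithms.

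## References

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Bhattacharya, S., Khare, K. and Pal, S. (2022). Geometric ergodicity of Gibbs samplers for the horseshoe and its regularized variants. *Electron. J. Stat.* 16.

Biswas, N., Bhattacharya, A., Jacob, P. E. and Johndrow, J. E. (2022). Coupling-based convergence assessment of some Gibbs samplers for high-dimensional Bayesian regression with shrinkage priors. *J. R. Stat. Soc. B* 84.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

Del Moral, P. (2004). *Feynman–Kac Formulae.* Springer.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182.

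Galanis, A. and Štefankovič, D. (2026). Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416.

Ghosh, J. and Clyde, M. A. (2011). Rao–Blackwellization for Bayesian variable selection and model averaging in linear and binary regression. *J. Amer. Statist. Assoc.* 106.

Hamura, Y. (2025). Geometric ergodicity of Gibbs algorithms for a normal model with a global-local shrinkage prior. arXiv:2503.00538.

Huang, B., Mohanty, S., Rajaraman, A. and Wu, D. X. (2025). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC.*

Johndrow, J., Orenstein, P. and Bhattacharya, A. (2020). Scalable approximate MCMC algorithms for the horseshoe prior. *J. Mach. Learn. Res.* 21.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

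Lebowitz, J. L. (1974). GHS and other inequalities. *Comm. Math. Phys.* 35.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS.*

Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Paliy, V. and Sohn, Y. (2026). Rapid mixing within a phase for Ising models. arXiv:2610.23777.

Percus, J. K. (1975). Correlation inequalities for Ising spin lattices. *Comm. Math. Phys.* 40.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

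Xun, Z., Gupta, S. and Price, E. (2025). Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS.*

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.

---

# Supplementary Materials

Section S1 describes a pair of posterior draws. Section S2 proves Theorem 2.1, Section S3 proves Theorem 2.2 and Corollary 2.1, and Section S4 proves Theorem 3.1.

## S1 The Structure of Two Posterior Draws

In Sections S1 and S2, we assume (C1)–(C3) and put $m=\lceil(4K+6)/\alpha\rceil$. Constants $C$ depend only on $\alpha$ and $K$, and $p$ is sufficiently large. An event is *negligible* if its probability is $O(p^{-2K-1})$.

We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), mostly in the scalar case. If the $Z_i$ are independent positive semidefinite $k\times k$ matrices with $\|Z_i\|\le b$, then
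$$
\Pr\Big(\Big\|\sum_iZ_i\Big\|>2\Big\|\sum_iEZ_i\Big\|+bx\Big)\le ke^{-x}. \tag{S1}
$$

Generate $y$ from the model. Given $y$, let $(v,\beta)$ and $(v',\beta')$ be independent posterior draws. Each of $(v,\beta,y)$ and $(v',\beta',y)$ then has the law of the model.

### S1.1 Weakly interacting blocks

Let $w_k$ be $\min(1,|\beta_k|)$ rounded up to a multiple of $1/p$, and define $w_k'$ likewise. The $w_k$ are independent, and $Ew_k^2\le3\rho$ by Jensen's inequality. The same holds for the $w_k'$, although $w$ and $w'$ are dependent. Put $u_k=\max(w_k,w_k')$, and let $W,W',U$ be the corresponding diagonal matrices.

Write $j\sim k$ if $j\ne k$ and $|A_{jk}|>\eta$. Call $k$ *active* if $u_k>\eta$. The *blocks* are the connected components of this graph restricted to the active indices, together with the inactive singletons. For a matrix $M$, let $M^{\rm off}$ be obtained by setting to zero every entry whose two indices lie in the same block.

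**Lemma S1.** *Outside a negligible event, all blocks have at most $m$ elements and*
$$
\|UA^{\rm off}U\|\le\varepsilon_0:=C\eta L^3=C\phi^2/L^2.
$$

**Proof.** *Step 1: block sizes.* There are at most $p(eD)^m$ connected sets of size $m+1$. If such a set is active, then $w$ or $w'$ exceeds $\eta$ on at least half of it. Since $\Pr(w_k>\eta)\le3\rho/\eta^2$, a block of size greater than $m$ exists with probability at most
$$
p(eD)^m2^{m+2}(3\rho/\eta^2)^{m/2}\le4p(12e^2p^{-\alpha})^{m/2}.
$$
This is negligible.

*Step 2: the large entries.* Write $A=S+F$, where $S$ consists of the off-diagonal entries of absolute value at most $\eta$. Let $N[j]$ consist of $j$ and its neighbors. By (C2), $\rho(D+1)\le2\eta^2$ and $\rho\sum_kS_{jk}^2\le\eta^2$. Therefore (S1) shows that, outside a negligible event, for all $j$,
$$
\sum_{k\in N[j]}w_k^2\le CL,\qquad \sum_{k\in N[j]}w_k^21(w_k\le\eta)\le C\eta^2L,\qquad \sum_kS_{jk}^2w_k^2\le C\eta^2L. \tag{S2}
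$$
Applying (S1) to $\sum_kw_k^2A^{1/2}e_ke_k^\top A^{1/2}$, we may also assume $\|WAW\|\le CL$. We assume the same bounds for $w'$.

We then have $\|AW\|^2\le CL\|A\|$. The Cauchy–Schwarz inequality and (S2) give $\|FW\|^2\le CL(D+1)$. Hence
$$
\rho\|SW\|^2\le C\eta^2L,\qquad \rho\|SW'\|^2\le C\eta^2L. \tag{S3}
$$

Every nonzero entry of $F^{\rm off}$ has an inactive index. For unit vectors $x$ and $z$,
$$
\sum_{j\sim k}|x_j|u_ju_k1(u_k\le\eta)|z_k|
\le\Big\{\sum_jx_j^2\sum_{k\sim j}u_k^21(u_k\le\eta)\Big\}^{1/2}\Big\{\sum_kz_k^2\sum_{j\sim k}u_j^2\Big\}^{1/2}\le C\eta L.
$$
Thus $\|UF^{\rm off}U\|\le C\eta L$.

*Step 3: reduction for the small entries.* We have $\|US^{\rm off}U\|\le2\|USU\|$ and
$$\|USU\|\le\|WSW\|+2\|WSW'\|+\|W'SW'\|.$$
We bound $M=WSW'$. The argument uses nothing about the dependence between $w$ and $w'$, so it also bounds the other two terms.

Let $\kappa$ be the maximum of $x^\top Mz/(\|x\|\|z\|)$ over nonzero $x,z\in\{0,\pm1\}^p$. Decomposition into level sets writes any unit vector as a nonnegative combination of normalized vectors of this type. If its ordered absolute entries are $x_{(1)}\ge x_{(2)}\ge\cdots$, the coefficients sum to
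$$\sum_ix_{(i)}(\sqrt i-\sqrt{i-1})\le(1+L)^{1/2}.$$
Consequently $\|M\|\le(1+L)\kappa$. It suffices to show that $\kappa\le\kappa_0:=C_0\eta L^2$ for a large constant $C_0$.

Suppose that $\kappa>\kappa_0$. Take maximizers $x,z$ with support sizes $t,t'$. By symmetry, assume $t'\le t$. Put
$$
h=(t'/t)^{1/2},\qquad b=2\kappa_0h,\qquad \chi=\{64(2K+9)L\}^{-1},\qquad g=SW'z.
$$
Since $\kappa\le\eta t$, we have $t\ge1/\chi$.

The numbers $w_j|g_j|$ sum to $\kappa ht$ over $\operatorname{supp}x$. Over any set of $r$ indices they sum to at most $\kappa(rt')^{1/2}$. Hence at most $t/4$ of them exceed $2\kappa h$, and these contribute at most $\kappa ht/2$. Multiplying the remaining terms by $\kappa_0/\kappa$, we obtain
$$
\sum_{j\in\operatorname{supp}x}\min(w_j|g_j|,b)\ge\kappa_0ht/2. \tag{S4}
$$

*Step 4: approximation of $g$.* We use Maurey's empirical method, as in Rudelson and Vershynin (2008). Keep each nonzero coordinate of $W'z$ independently with probability $\pi=\min(1,\chi/h^2)$. Call the result $\tilde z$, and put $\hat g=\pi^{-1}S\tilde z$.

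If $\pi=1$, then $\hat g=g$. Otherwise, the summands of $\hat g_j$ are bounded by $\eta h^2/\chi$, and (S2) bounds its variance by $C\eta^2Lh^2/\chi$. The inequalities of Bernstein and Markov therefore provide an outcome with
$$
|\operatorname{supp}\tilde z|\le2\chi t,\qquad \|\hat g-g\|_\infty\le\epsilon:=C\eta L^2h.
$$
Put $\bar g_j=(|\hat g_j|-\epsilon)_+$, so that $\bar g_j\le|g_j|\le\bar g_j+2\epsilon$.

The entries of $\tilde z$ are multiples of $1/p$ in $[-1,1]$. For given $(t,t')$, the vector $\bar g$ thus lies in a deterministic family of at most $(2p^2+1)^{2\chi t}\le e^{6\chi tL}$ vectors. Apply (S1) with $x=(2K+9)\chi tL=t/64$. Take a union bound over these families for all $t\ge1/\chi$ and $t'\le t$. Outside a negligible event, every member satisfies
$$
\sum_j\min(w_j^2\bar g_j^2,b^2)\le6\rho\|\bar g\|^2+\kappa_0^2h^2t/16.
$$
For our particular vector, (S3) gives $\rho\|\bar g\|^2\le\rho\|g\|^2\le C\eta^2Lh^2t$. The left side of (S4) is therefore at most
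$$
2\epsilon t+t^{1/2}\big(C\eta^2Lh^2t+\kappa_0^2h^2t/16\big)^{1/2}\le(C\eta L^2+\kappa_0/4)ht.
$$
Here $C$ does not depend on $C_0$. This contradicts (S4) when $C_0$ is large. $\square$

### S1.2 Exchanging coordinates

Let $\mathcal F$ be generated by $y$ and the unordered pairs $\{(\beta_k,v_k),(\beta_k',v_k')\}$, $k=1,\dots,p$. Put $s_k=1$ or $-1$ according as $(\beta_k,v_k)$ is lexicographically larger or smaller than $(\beta_k',v_k')$. Ties are broken by independent fair signs. Write $\Delta=\beta-\beta'$ and $\delta_k=|\Delta_k|$, so that $\Delta_k=s_k\delta_k$.

The vectors $u$ and $\delta$ and the blocks are $\mathcal F$-measurable. Given $\mathcal F$, each $v_k$ is a function of $s_k$, and the map $s\mapsto-s$ exchanges the two draws.

Under the product of two priors, $s$ is uniform and independent of the unordered pairs. The product of the two likelihoods is proportional to
$$\exp\{-\|y-X(\beta+\beta')/2\|^2-\|X\Delta\|^2/4\}.$$
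Since $\beta+\beta'$ is $\mathcal F$-measurable,
$$
\Pr(s\mid\mathcal F)\propto\exp(-\Delta^\top A\Delta/4). \tag{S5}
$$

The next lemma is a block form of the argument of Bauerschmidt and Bodineau (2019); compare Eldan et al. (2022).

**Lemma S2.** *Let a finite index set be partitioned into blocks $B$ of size at most $m$. Let the sign vector $s$ have probability function proportional to $\exp(s^\top\mathsf Js/2)\prod_B\psi_B(s_B)$, where $\psi_B>0$ and $\mathsf J$ is symmetric with $\|\mathsf J\|\le1/(4m)$. Then every function $f$ satisfies*
$$
\operatorname{Var}f\le2\sum_BE\operatorname{Var}(f\mid s_{-B}).
$$
*In particular, $\operatorname{Var}(g^\top s)\le2m\|g\|^2$ for every vector $g$.*

**Proof.** Put $M=\mathsf J+I/(4m)$, so that $0\le M\le I/(2m)$, and let $\zeta\mid s\sim\mathrm N(M^{1/2}s,I)$. The joint density is proportional to
$$\exp(-\|\zeta\|^2/2+\zeta^\top M^{1/2}s)\prod_B\psi_B(s_B).$$
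The blocks are independent given $\zeta$, so $\operatorname{Cov}(s\mid\zeta)\le mI$. The negative log density of $\zeta$ has Hessian
$$I-M^{1/2}\operatorname{Cov}(s\mid\zeta)M^{1/2}\ge I/2.$$
By the variance inequality of Brascamp and Lieb (1976), $\operatorname{Var}\Phi(\zeta)\le2E\|\nabla\Phi\|^2$ for smooth $\Phi$. Therefore
$$
\operatorname{Var}E[f\mid\zeta]\le2E\|M^{1/2}\operatorname{Cov}(s,f\mid\zeta)\|^2\le E\operatorname{Var}(f\mid\zeta).
$$
The Efron–Stein inequality, applied given $\zeta$, now yields
$$
\operatorname{Var}f\le2E\operatorname{Var}(f\mid\zeta)\le2\sum_BE\operatorname{Var}(f\mid\zeta,s_{-B})\le2\sum_BE\operatorname{Var}(f\mid s_{-B}).
$$
The last assertion follows from $(g_B^\top s_B)^2\le m\|g_B\|^2$. $\square$

To apply this lemma to (S5), we need $\Delta$ to be bounded, even though $\beta$ may be very large. Let $\mathcal G_1\in\mathcal F$ be the event that the two conclusions of Lemma S1 hold. Put $R=L^{3/4}/\phi$. Since $R^2\varepsilon_0=CL^{-1/2}$, we may assume
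$$
R^2\ge4m,\qquad \varepsilon_0\le\phi/8,\qquad mR^2\varepsilon_0\le1/8. \tag{S6}
$$
If $u_k<1$, then $\delta_k\le2u_k$. Hence, for every $k$,
$$
\delta_k\le u_k\max(2,\delta_k). \tag{S7}
$$

**Lemma S3.** *The event $\mathcal G_1\cap\{\|\Delta\|_\infty>R\}$ is negligible.*

**Proof.** Work on this $\mathcal F$-measurable event. Let $H$ be the union of the blocks that contain an index with $\delta_k>R$, and put $Q=\|\Delta_H\|^2$. All indices in $H$ are active, $Q>R^2$, and $|H|\le mQ/R^2$. By (S6) and (S7),
$$\sum_{k\in H}(\delta_k/u_k)^2\le4|H|+Q\le2Q.$$
Applying (C1) to each block gives
$$
\Delta_H^\top A_{HH}\Delta_H\ge(\phi-2\varepsilon_0)Q\ge3\phi Q/4. \tag{S8}
$$

Condition on $\mathcal F$ and $s_H$. Define $g$ by
$$g^\top s_{H^c}=-\Delta_H^\top A_{HH^c}\Delta_{H^c}/2.$$
Since $\delta_k\le Ru_k$ outside $H$, we have $\|g\|^2\le R^2\varepsilon_0^2Q$.

By (S5), the law of $s_{H^c}$ is the tilt by $\exp(g^\top s_{H^c})$ of the symmetric law proportional to $\exp(-\Delta_{H^c}^\top A_{H^cH^c}\Delta_{H^c}/4)$. The interaction between different blocks has norm at most $R^2\varepsilon_0/2$, so Lemma S2 applies to all linear tilts of this law.

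Let $\Psi$ be the cumulant generating function of $g^\top s_{H^c}$ under the symmetric law. Then $\Psi(0)=\Psi'(0)=0$ and $0\le\Psi''\le2m\|g\|^2$. Thus $\Psi(1)\ge0$ and $\Psi(2)\le4m\|g\|^2\le\phi Q/16$. It follows that
$$
\Pr(g^\top s_{H^c}>\phi Q/8\mid\mathcal F,s_H)\le e^{\Psi(2)-\Psi(1)-\phi Q/8}\le e^{-\phi R^2/16},
$$
which is negligible.

If instead $g^\top s_{H^c}\le\phi Q/8$, then (S8) gives
$$
\phi Q/2\le\Delta_H^\top(A\Delta)_H\le\|A\Delta\|_\infty(|H|Q)^{1/2}\le\|A\Delta\|_\infty m^{1/2}Q/R.
$$
Hence $\|A\Delta\|_\infty\ge L^{3/4}/(2m^{1/2})$. However,
$$A\Delta=X^\top(y-X\beta')-X^\top(y-X\beta),$$
and each term on the right has law $\mathrm N_p(0,A)$. This alternative has probability at most $4p\exp\{-L^{3/2}/(32m)\}$, which is also negligible. $\square$

## S2 Proof of Theorem 2.1

Put $q=p^{-2K-2}$, $V_0=(q/p)^{1/a}$ and $V_2=(p/q)^{1/a}$. Choose a quantile $V_1$ with
$$G((V_1,\infty))\le2q\le G([V_1,\infty)),$$
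and let $\mathcal I=\{x\ge0:x+d\ge V_0,\ x\le V_1\}$. By (C3) and Markov's inequality, $G([V_1,V_2])\ge q$ and $G(\mathcal I^c)\le3q$. Define
$$
\mathcal G=\mathcal G_1\cap\{\|\Delta\|_\infty\le R\}\cap\{v_k,v_k'\in\mathcal I\text{ for all }k\}.
$$
This event belongs to $\mathcal F$, and its complement is negligible by Lemmas S1 and S3. Put
$$
e_y(v)=\Pr(\mathcal G^c\mid y,v),\qquad \mathcal E_y(f)=E[\operatorname{Var}\{f(v)\mid\theta,y\}\mid y],\qquad \Gamma=q^{-1}\{(V_2+1)/V_0\}^{1/2}.
$$

**Lemma S4.** *For almost every $y$ and every nonnegative $f\in L^2(\mu_y)$,*
$$
\operatorname{Var}_{\mu_y}f\le16(p\Gamma)^m\mathcal E_y(f)+\int f^2e_y\,d\mu_y.
$$

**Proof.** All expectations in this proof are conditional on $y$. Let $\bar f(\theta)=E[f\mid\theta]$, so that $\mathcal E_y(f)=E\{f(v)-\bar f(\theta)\}^2$. For a set $B$ with $|B|\le m$, let $f_B(v_{-B})$ be the average of $f(r_B,v_{-B})$, where the $r_k$ are independent draws from $G$ conditioned on $[V_1,V_2]$.

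By (2.1), the density of $(v,\theta)$ with respect to $G^{\otimes p}$ times Lebesgue measure is a function of $\theta$ multiplied by $\prod_k\mathrm N(\theta_k\mid0,v_k+d)$. For $v_k\in\mathcal I$ and $r_k\in[V_1,V_2]$,
$$
\mathrm N(\theta_k\mid0,v_k+d)\le q\Gamma\,\mathrm N(\theta_k\mid0,r_k+d).
$$
Moreover, the law of $r_k$ is at most $G/q$. Applying Jensen's inequality and then these two bounds, we get
$$
E[\{\bar f(\theta)-f_B(v_{-B})\}^21(v_B\in\mathcal I^B)]\le\Gamma^m\mathcal E_y(f).
$$
Therefore
$$
E[(f-f_B)^21(v_B\in\mathcal I^B)]\le4\Gamma^m\mathcal E_y(f). \tag{S9}
$$

On $\mathcal G$, (S6) and (S7) show that Lemma S2 applies to (S5). Given $\mathcal F$, the function $f_B$ does not depend on $s_B$. Hence, on $\mathcal G$,
$$
\operatorname{Var}\{f(v)\mid\mathcal F\}\le2\sum_{1\le|B|\le m}E[(f-f_B)^21(v_B\in\mathcal I^B)\mid\mathcal F]. \tag{S10}
$$
The variables $f(v)$ and $f(v')$ are nonnegative and have the same conditional law given $\mathcal F$. Thus
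$$
\operatorname{Var}_{\mu_y}f=\tfrac12E\{f(v)-f(v')\}^2\le2E[1_{\mathcal G}\operatorname{Var}\{f(v)\mid\mathcal F\}]+E[f(v)^21_{\mathcal G^c}].
$$
The sum in (S10) has at most $p^m$ terms, so (S9) finishes the proof. $\square$

The second term in Lemma S4 is not multiplied by $(p\Gamma)^m$. This lets us use entropy dissipation, as in the study of locally stationary distributions by Liu et al. (2024).

**Proof of Theorem 2.1.** Fix $y$ and a starting point $v^{(0)}$. For $t\ge1$, let $h_t$ be the density of $P_y^t(v^{(0)},\cdot)$ with respect to $\mu_y$, and put $\mathsf H_t=\int h_t\log h_t\,d\mu_y$.

We first bound $E\mathsf H_1$ when $y$ follows the model and $v^{(0)}\sim\mu_y$. Let $\mathsf I$ denote mutual information. Since $v\to\theta\to y$ is a Markov chain, data processing gives
$$E\mathsf H_1\le\mathsf I(v;\theta\mid y)\le\mathsf I(v;\theta)=p\,\mathsf I(v_1;\theta_1).$$
Comparing $\mathrm N(0,v_1+d)$ with the standard Cauchy law and using (C3), we find
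$$
\mathsf I(v_1;\theta_1)\le1+E\{-\tfrac12\log(v_1+d)+\log(2+v_1)\}=O(L/a).
$$
Hence $E\mathsf H_1\le p^2$.

Write $\operatorname{Ent}h=E[h\log h]-Eh\log Eh$. For $h\ge0$ we have $\operatorname{Ent}h\ge\operatorname{Var}\sqrt h$. Indeed, when $Eh=1$,
$$E[h\log h]\ge-2\log E\sqrt h\ge1-(E\sqrt h)^2.$$
Since $h_{t+1}=E[E\{h_t\mid\theta,y\}\mid v,y]$, Jensen's inequality gives
$$
\mathsf H_t-\mathsf H_{t+1}\ge E[\operatorname{Ent}(h_t\mid\theta,y)\mid y]\ge\mathcal E_y(\sqrt{h_t}).
$$

The total variation distance to $\mu_y$ is nonincreasing in $t$, and its square is at most
$$1-\Big(\int\sqrt{h_t}\,d\mu_y\Big)^2=\operatorname{Var}_{\mu_y}\sqrt{h_t}.$$
Apply Lemma S4 to $\sqrt{h_t}$ and average over $t=1,\dots,T$. This yields
$$
\|P_y^T(v^{(0)},\cdot)-\mu_y\|_{\rm TV}^2\le\frac{16(p\Gamma)^m\mathsf H_1}{T}+\frac1T\sum_{t=1}^T(P_y^te_y)(v^{(0)}).
$$
Taking expectations and using stationarity, we obtain
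$$
\operatorname{dist}(T)^2\le16p^2(p\Gamma)^m/T+\Pr(\mathcal G^c).
$$
The right side is at most $p^{-2K}$ once $T\ge32p^{2K+2}(p\Gamma)^m$. Since $m\le11K/\alpha$ and $\Gamma\le p^{10K/a}$, the theorem follows. $\square$

## S3 Proofs of Theorem 2.2 and Corollary 2.1

In this section, implied constants may depend on $\alpha$ and $\gamma$.

### S3.1 The design

Put $N=\lfloor p^{\gamma/2-\alpha}\rfloor$, $\ell=\lfloor(1-\gamma)/(5\alpha)\rfloor$ and $M=L^4$. Take $\alpha$ so small that $\alpha<\gamma/4$, $\ell\ge2$ and
$$\gamma\ell/2-2\ge\gamma(1-\gamma)/(20\alpha).$$

A *ring* is a graph with $2\ell$ cyclically ordered layers of $N$ vertices, containing all edges between consecutive layers. Take $\lfloor p/(2\ell N^2)\rfloor$ disjoint rings, and add isolated edges to reach exactly $p$ edges. Let $X_0$ be the $0$–$1$ vertex–edge incidence matrix, and put
$$
X=(2+M^{-2})^{-1/2}\begin{pmatrix}X_0\\ M^{-1}I\end{pmatrix}.
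$$
The columns have norm $1$, and $n\le3p$. The smallest eigenvalue of $A$ is at least $1/(3M^2)\ge L^{-9}=:\phi$. Also $D\le4N$, and row sums give $\|A\|\le2N$.

Since $\rho\le2\tau$ and $\tau N^2\le p^{-2\alpha}$, conditions (C1) and (C2) hold. Condition (C3) holds with $a=1/4$, because $E\lambda_1^{\pm1/2}=\sqrt2$. This proves part (i).

A *cycle* $c=(c_1,\dots,c_{2\ell})$ in a ring selects one vertex from each layer. Let $\mathcal A_c$ be the set of coefficient vectors on the ring within $\ell_1$-distance $1$ of $M$ times the indicator of the edges $\{c_i,c_{i+1}\}$ with $i$ odd. Define $\mathcal B_c$ in the same way with $i$ even. The unions $\mathcal A=\bigcup_c\mathcal A_c$ and $\mathcal B=\bigcup_c\mathcal B_c$ are disjoint unions.

### S3.2 The posterior contains both explanations

Let $\beta^*$ and $\beta'$ be independent posterior draws given $y$. We show that, with probability tending to one, some ring has $\beta^*\in\mathcal A$ and $\beta'\in\mathcal B$.

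Consider one ring and its rows of $X$. The horseshoe density is at least a constant times $\tau/M^2$ on $[M-1,M+1]$. Furthermore,
$$\sum_eE\min(1,|\beta_e|)=O(N^2\tau L)=o(1).$$
Hence all the sets $\mathcal A_c$ and $\mathcal B_c$ have a common prior probability $q_0$, which is at least a constant times $(\tau/M^2)^\ell$.

The odd edges and the even edges of a cycle cover the same vertices. Thus $\|X(b-b')\|\le2+\sqrt{2\ell}$ for $b\in\mathcal A_c$ and $b'\in\mathcal B_c$.

Let $p(y)$ be the marginal density of the ring's data, and let $p_{\mathcal A}$ and $p_{\mathcal B}$ be the contributions of $\mathcal A$ and $\mathcal B$ to it. The function $(x,x')\mapsto\sqrt{xx'}$ is concave and homogeneous. Therefore
$$
\int\sqrt{p_{\mathcal A}p_{\mathcal B}}\ge N^{2\ell}q_0\exp\{-(2+\sqrt{2\ell})^2/8\}\ge p^{-2\alpha\ell-o(1)}.
$$
By the Cauchy–Schwarz inequality,
$$
\Pr(\beta^*\in\mathcal A,\ \beta'\in\mathcal B)=\int\frac{p_{\mathcal A}(y)p_{\mathcal B}(y)}{p(y)}\,dy\ge p^{-4\alpha\ell-o(1)}.
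$$
The rings are independent, there are at least $p^{1-\gamma}$ of them, and $4\alpha\ell\le4(1-\gamma)/5$. The assertion follows.

### S3.3 The chain keeps one explanation

Let $T\le p^{\gamma\ell/2-2}$ and $v^{(0)}\sim\mu_y$. Denote the successive draws of Algorithm 2.1 by $\beta^{(t)},\theta^{(t)},v^{(t+1)}$. Without affecting the chain, also draw
$$\beta^*\sim p(\beta\mid v^{(0)},y),\qquad \tilde\beta^{(t+1)}\sim p(\beta\mid v^{(t+1)},\theta^{(t)}).$$
Each of the tuples
$$
(v^{(0)},\beta^*,y),\qquad (v^{(t)},\beta^{(t)},\theta^{(t)},y),\qquad (v^{(t+1)},\tilde\beta^{(t+1)},\theta^{(t)},y)
$$
has the law of the model.

Call an edge *heavy* if $v_e>1$. With probability tending to one, all these tuples up to time $T$ have the following properties.

- **(a)** In every ring, $\sum_e\min(1,\sqrt{v_e})\le L^2$.
- **(b)** We have $|\beta_e|\le L\sqrt{v_e}$ for all $e$ and $\|y-X\beta\|_\infty\le L$. Where $\theta$ is present, $\|\theta-\beta\|_\infty\le L$.
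- **(c)** Every ring has a layer in which no vertex meets two heavy edges.

Indeed, for one tuple, (a) and (b) fail with probability $O(pe^{-L^2/2})$, by (S1) and normal tail bounds. An edge is heavy with probability at most $\tau$. So a given layer contains a vertex meeting two heavy edges with probability at most $2N^3\tau^2\le p^{-\gamma/2}$. These events are independent for the $\ell$ even layers of a ring. Hence (c) fails for one tuple with probability at most $p^{1-\gamma\ell/2}$, and a union bound over time applies.

Assume (a)–(c), and fix a ring on which $\beta^*\in\mathcal A_c$. Let $f_i(\beta)$ be the sum of the coefficients between layers $i$ and $i+1$. For any of the above pairs $(v,\beta)$, the ring has at most $L^2$ heavy edges, and its other coefficients have total absolute value at most $L^3$. By (b), at every vertex $x$ of the ring,
$$
(X_0\beta)_x=M1(x\in c)+O(L). \tag{S11}
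$$
In particular, each $c_i$ meets a heavy edge. Summing (S11) over the vertices of layer $i$ that meet heavy edges gives
$$
f_{i-1}(\beta)+f_i(\beta)=M+O(L^3). \tag{S12}
$$

Now take the first layer $i$ with property (c). Exactly one heavy edge meets $c_i$. By (S11), its coefficient is $M+O(L^3)$, and all other edges meeting the layer have total absolute coefficient $O(L^3)$. Thus $(f_{i-1},f_i)$ is within $O(L^3)$ of $(M,0)$ or of $(0,M)$. The direction of that heavy edge, and hence $v$, decides which.

By (S12), $f_1(\beta)$ is then within $O(L^3)$ of $0$ or of $M$, and again $v$ decides which. Call this value the *phase*. The vectors $\beta^*$ and $\beta^{(0)}$ have the same phase, and so do $\tilde\beta^{(t+1)}$ and $\beta^{(t+1)}$.

By (b), $\|\beta^{(t)}-\tilde\beta^{(t+1)}\|_\infty\le2L$. At most $2L^2$ edges of the ring are heavy for $v^{(t)}$ or $v^{(t+1)}$. Therefore
$$|f_1(\beta^{(t)})-f_1(\tilde\beta^{(t+1)})|\le6L^3=o(M),$$
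and these two vectors also have the same phase. The phase therefore remains $M$. Since $|f_1|\le1$ on $\mathcal B$, we conclude that $\beta^{(T)}\notin\mathcal B$ on this ring.

**Proof of Theorem 2.2(ii).** Given $(y,v^{(0)},\beta^*)$, let $\mathcal W$ be the set of $\beta$ for which no ring has both $\beta^*\in\mathcal A$ and $\beta\in\mathcal B$. We have shown that $\Pr(\beta^{(T)}\in\mathcal W)\to1$ and $\Pr(\beta'\in\mathcal W)\to0$. The conditional laws of $\beta^{(T)}$ and $\beta'$ arise from $P_y^T(v^{(0)},\cdot)$ and $\mu_y$ through the same kernel $p(\beta\mid v,y)$. Hence $\operatorname{dist}(T)\to1$. $\square$

**Proof of Corollary 2.1.** For part (i), take $\phi=L^{-9}$, $a=1/4$ and $\alpha=(\gamma-2\delta)/2$. By (2.2) and $\rho\le2\tau$, conditions (C1)–(C3) hold throughout $\mathcal X_\delta$ for large $p$, so Theorem 2.1 applies. For part (ii), the designs of Theorem 2.2 belong to $\mathcal X_\delta$ for large $p$, and $\alpha$ can be arbitrarily small. $\square$

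## S4 Proof of Theorem 3.1

Because $d\ge p^{-1/a}$, conditions (C1)–(C3) remain valid when $v$ is multiplied by any $t\in(0,1]$. Apply Theorem 2.1 with $10K+30$ in place of $K$. Put $\varepsilon=p^{-10K-30}$ and $F_j(x)=\|Q_j(x,\cdot)-\mu_j\|_{\rm TV}$. Then $E\int F_j\,d\mu_j\le\varepsilon$. Let $r_j=d\mu_j/d\mu_{j-1}$.

**Lemma S5.** *Let $\bar r_j$ be the average of $r_j$ over $N_1=p^{2K+6}$ independent draws from $\mu_{j-1}$. Then, for $1\le j\le J$,*
$$
E\int F_j\,d\mu_{j-1}\le2\sqrt\varepsilon,\qquad E|\bar r_j-1|\le N_1^{-1/2}.
$$

**Proof.** For $j=1$, compare the law of $(v,\beta,Y_{t_1})$ with the product of the prior and $\mathrm N_n(0,t_1I)$. Using $\|A\|\le p$ and $E\|\beta\|^{2a}\le p^2$, we get
$$
E\|\mu_1-\mu_0\|_{\rm TV}\le2E\min(1,\sqrt{t_1}\|X\beta\|)\le2(t_1^ap^3)^{1/2}.
$$
Since $t_1\le e^{-p/18}$, this is exponentially small, and both assertions follow.

Let $j\ge2$, $t=t_{j-1}$ and $h=t_j-t=t/(16p)$. Let $n_\beta$ be the density of $\mathrm N_n(hX\beta,hI)$, and put $\bar n=\int n_\beta\,d\mu_{j-1}$. Given $Y_t$, the increment $\xi=Y_{t+h}-Y_t$ has density $\bar n$, and $r_j=n_\beta(\xi)/\bar n(\xi)$.

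We have $\int n_\beta^2/n_{\beta'}=\exp\{h\|X(\beta-\beta')\|^2\}$. By convexity of $1/x$ and of $x^2$, respectively, both $E\int r_j^2\,d\mu_{j-1}$ and $E\int r_j^{-1}\,d\mu_{j-1}$ are at most
$$E\exp\{h\|X(\beta-\beta')\|^2\},$$
where $\beta$ and $\beta'$ are independent draws from $\mu_{j-1}$.

Let $z$ and $z'$ be the projections of $(Y_t-tX\beta)/\sqrt t$ and $(Y_t-tX\beta')/\sqrt t$ onto the column space of $X$. Each is standard normal in at most $p$ dimensions, and $\sqrt t\,X(\beta-\beta')=z'-z$. The last expectation is therefore at most
$$E\exp\{\|z\|^2/(4p)\}\le\{1-1/(2p)\}^{-p/2}\le2.$$
Thus the expected conditional variance of $r_j$ is at most $1$, which gives the second assertion. The first follows from
$$
E\int F_j\,d\mu_{j-1}\le\Big(E\int F_j^2\,d\mu_j\Big)^{1/2}\Big(E\int r_j^{-1}\,d\mu_{j-1}\Big)^{1/2}\le\sqrt{2\varepsilon}.\qquad\square
$$

**Proof of Theorem 3.1.** For part (i), Markov kernels contract total variation. The expected error is therefore at most
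$$\sum_jE\|\mu_{j-1}Q_j-\mu_j\|_{\rm TV}\le2J\sqrt\varepsilon\le p^{-K-1}.$$

For part (ii), replace $\Pi$ by $\Pi(\cdot\mid\Omega)$. This changes both the joint law of the parameters and $y$ and the joint law of the output and $y$ by at most $\Pi(\Omega^c)$. We may therefore assume $\Pi(\Omega)=1$.

Each $Q_j$ preserves $\mu_j$. By the unbiasedness of the particle estimate of a normalizing constant (Del Moral, 2004, Proposition 7.4.1), $E[\hat p\mid\omega,y]=p_\omega(y)$ for every $\omega$ and $y$.

Let $y\sim p_\omega$. Compare the particle system with an ideal one in which each move $Q_j$ is replaced by an independent draw from $\mu_j$. In the ideal system, a resampled particle has law at most $N_1\mu_{j-1}$. By Lemma S5, the two systems can be coupled to agree except with probability $2JN_1^2\sqrt\varepsilon$.

In the ideal system, $\hat p/p_\omega(y)=\prod_j\bar r_j$. Given the bridge, the factors are independent and have mean one. Telescoping gives $E|\prod_j\bar r_j-1|\le JN_1^{-1/2}$. For the actual system, unbiasedness now yields
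$$
E\Big|\frac{\hat p}{p_\omega(y)}-1\Big|=2E\Big(1-\frac{\hat p}{p_\omega(y)}\Big)_+\le JN_1^{-1/2}+4JN_1^2\sqrt\varepsilon\le5p^{-K-1}. \tag{S13}
$$

Next, given $\lambda$ and $\omega$, the data are centered normal with covariance
$$\Sigma_\omega=\sigma^2\{I+\tau^2X\operatorname{diag}(\lambda_k^2)X^\top\}.$$
Round $\log\sigma^2$ and $\log\tau^2$ up to multiples of $1/n$, and call the result $\omega^+$. Then $\Sigma_\omega\le\Sigma_{\omega^+}\le e^{2/n}\Sigma_\omega$, so $p_\omega\le e\,p_{\omega^+}$. With $p(y)=\int p_\omega(y)\,\Pi(d\omega)$, we obtain
$$
\iint\frac{p_\omega(y)^2}{p(y)}\,\Pi(d\omega)\,dy\le\int\sup_{\omega\in\Omega}p_\omega(y)\,dy\le e(2np+1)^2. \tag{S14}
$$

Let $\nu_{\omega,y}$ be the law produced by the final run of Algorithm 3.1. Consider the random measure
$$
\mathsf M=\frac1{N_2}\sum_{i=1}^{N_2}\frac{\hat p_i}{p(y)}\,\delta_{\omega_i}\otimes\nu_{\omega_i,y},
$$
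and let $|\mathsf M|$ be its total mass. Algorithm 3.2 draws from $\mathsf M/|\mathsf M|$, whereas
$$E[\mathsf M\mid y]=\Pi(d\omega\mid y)\,\nu_{\omega,y}.$$
By (S13) and (S14), the expected total variation error caused by normalization is at most
$$
E\big||\mathsf M|-1\big|\le5p^{-K-1}+\{e(2np+1)^2/N_2\}^{1/2}\le10p^{-K-1}.
$$
By the proof of part (i), replacing $\nu_{\omega,y}$ by the exact conditional posterior costs at most $p^{-K-1}$ more. The total is at most $11p^{-K-1}\le p^{-K}$. $\square$
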